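# The Homotopy Type of the Adaptive Neighborhood Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive neighborhood graph of Giesen and Wagner joins two sample points if their distance is at most $c$ times the larger of their nearest neighbor distances. For a fine $(\varepsilon,\rho\varepsilon)$-sample of a manifold $M\subset\mathbb R^d$, it has the right connected components once $c>2/\rho$. We ask when its clique complex has the homotopy type of $M$, and we find the threshold. Over manifolds of all dimensions it is
$$\frac1\rho\Big(2+\sqrt{2+2\ln(2/\rho)}\Big),$$
up to a factor $1-O(\rho)$. In dimension $k$ it is $(\kappa_k-o(1))/\rho$ as $\rho\to0$, for explicit constants $\kappa_1=2$, $\kappa_2=8/3,\dots$ with $\kappa_k\sim\sqrt{2k}$. The same constants govern the recovery of homology up to degree $k$ in arbitrary dimension. It is essential that the graph uses the larger of the two nearest neighbor distances: with their minimum, geometric mean or arithmetic mean, and $\rho\le1/13$, all large values of $c$ fail. The main tool is a sharp analogue of Jung's theorem for families of balls in which, of any two, one contains the center of the other.

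## 1. Introduction

Suppose that a compact manifold $M\subset\mathbb R^d$ is given through a finite sample $P$. One of the simplest ways to model it is to join nearby sample points and to fill in every clique with a simplex. If the sampling density follows the local feature size of $M$, then the meaning of "nearby" must vary from place to place and must be read off the sample.

Giesen and Wagner [12] proposed the following rule. Let $r(p)$ be the distance from $p\in P$ to its nearest neighbor. Their *adaptive neighborhood graph* $G_c(P)$ has an edge $pq$ whenever
$$\|p-q\|\le c\max\{r(p),r(q)\}.$$
They proved that, for an $(\varepsilon,\rho\varepsilon)$-sample, this graph has the same components as $M$ if $2/(\rho(1-\varepsilon))\le c<(1-\varepsilon)/(2\varepsilon)$. Using the coordinates of the points, they also recovered the dimension and approximated geodesic distances. They closed with the expectation that the graph would help in manifold reconstruction.

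We ask whether the cliques of the graph already form a model with the right topology, and whether the value of $c$ that gives connectivity is enough for this.

For a single global radius, the clique complex is the Vietoris–Rips complex. Latschev [15] showed that it recovers the homotopy type from sufficiently dense samples, and quantitative conditions appear in [3], [16], [17]. Kim et al. [14] allow individual radii and join two points if their balls intersect. Their sampling condition is global, and it keeps all radii within a small constant factor of each other. For samples adapted to the local feature size, Chazal and Lieutier [8] use a union of balls whose radii follow that function. Dey et al. [10] and Cavanna and Sheehy [7] infer homology by interleaving, which yields it as the image of a map between two scales. Homeomorphic reconstructions are available from weighted Delaunay complexes [6], [9], but they require sliver removal and a sampling density that depends on the dimension.

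The difficulty with $G_c(P)$ is that $r$ has no regularity at the scale of an edge. However small $\varepsilon$ is, it can jump by a factor of about $2/\rho$ between adjacent vertices. So the graph need not resemble a Rips graph even locally. Put
$$\kappa(\Lambda)=2+\sqrt{2+2\ln\Lambda},\qquad
\kappa_m=\max_{1\le j\le m+1}\frac{2j+\sqrt{4j^2+2j(j+1)(m-j)}}{j+1}.\tag{1}$$
Thus $\kappa_1=2$, $\kappa_2=8/3$, $\kappa_3=(4+2\sqrt7)/3$, and $\kappa_m\sim\sqrt{2m}$. For small $\varepsilon$ we prove the following.

(1) The clique complex of $G_c(P)$ is homotopy equivalent to $M$ if $c>\kappa(2/\rho)/\rho$. Neither $c$ nor the bound on $\varepsilon$ depends on the intrinsic or the ambient dimension. The admissible range of $c$ extends up to $(1-o(1))/(2\varepsilon)$, as it does for connectivity. In particular, the abstract graph, with no coordinates or edge lengths, determines the homotopy type.

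(2) If $\dim M\le k$, then $c>\kappa_k/\rho$ suffices. In arbitrary dimension, the same condition gives the correct homology and homotopy groups up to degree $k$.

(3) The bound in (1) is optimal up to a factor $1-O(\rho)$, and both bounds in (2) are optimal as $\rho\to0$. Hence the value $2/\rho$ of Giesen and Wagner also gives the fundamental group, but it does not give the homotopy type, even for surfaces in $\mathbb R^3$. No bound of the form $O(1/\rho)$ works in all dimensions.

(4) The other usual ways to symmetrize the neighborhoods fail for all large $c$ when $\rho\le1/13$. These include mutual neighborhoods, intersecting balls as in [10], [14], and the geometric mean used by Berry and Sauer [4].

The idea of using Jung's theorem [13] to find a sample point adjacent to a whole clique goes back at least to Attali et al. [3]. For equal radii it leads to the constant $\kappa(1)=2+\sqrt2$. Our main work is to find the sharp form of this step for unequal radii on a curved manifold, and to realize the extremal configurations inside tight samples.

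## 2. Sampling and the Clique Complex

Throughout, $M\subset\mathbb R^d$ is a smooth compact manifold without boundary whose components have dimensions between $1$ and $k$. Balls $B(x,R)$ are closed. When a point $y\in M$ is understood, $v^\top$ and $v^\perp$ denote the tangential and normal components of a vector $v$ at $y$.

**Local Feature Size.** The *medial axis* is the closure of the set of points that have more than one nearest point in $M$. The *local feature size* $f(x)>0$ is the distance from $x\in M$ to the medial axis [2]. It is a $1$-Lipschitz function. Off the medial axis, the nearest point projection $\pi$ onto $M$ is continuous.

We use one standard fact about normal rays. Let $\nu\ne0$ be normal to $M$ at $y$, and let $t>0$ be the supremum of those $t'$ for which $y$ is the unique point of $M$ nearest to $y+t'\nu$. If $t$ is finite, then $y+t\nu$ lies on the medial axis [11, Theorem 4.8(6)]. Expanding $\|z-y-t'\nu\|^2\ge\|t'\nu\|^2$ shows that $t$ is finite as soon as $\langle z-y,\nu\rangle>0$ for some $z\in M$, and that then
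$$2t\langle z-y,\nu\rangle\le\|z-y\|^2\qquad\text{for all }z\in M.\tag{2}$$

**Samples.** A finite set $P\subset M$ is an *$\varepsilon$-sample* if every $x\in M$ is within distance $\varepsilon f(x)$ of $P$. It is an *$(\varepsilon,\delta)$-sample* if also $\|p-q\|\ge\delta f(p)$ for all distinct $p,q\in P$. We write $\delta=\rho\varepsilon$ with $0<\rho<1$. For $\varepsilon<1/2$, the definition and [12, Lemma 2(i)] give
$$\rho\varepsilon f(p)\le r(p)\le\frac{2\varepsilon}{1-\varepsilon}f(p).\tag{3}$$

**The Clique Complex.** We will work with arbitrary radii $0<R_p<f(p)$. Two points $p,q$ are *adjacent* if $\|p-q\|\le\max\{R_p,R_q\}$. A *clique* is a nonempty set of pairwise adjacent points. The cliques in $P$ form a simplicial complex $K$, whose points we describe by barycentric coordinates $\xi=(\xi_p)_{p\in P}$. For $R_p=c\,r(p)$ this is the clique complex $K_c(P)$ of $G_c(P)$.

A clique lies in the ball $B(p,R_p)$ of its vertex with the largest radius, and that ball misses the medial axis. Hence
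$$w\colon K\to M,\qquad w(\xi)=\pi\Big(\sum_p\xi_p\,p\Big),$$
is well defined and continuous. The same map is used for Rips thickenings in [1].

## 3. The Balls of a Clique

The balls of a clique always have a common point, namely the center of the smallest one. The goal of this section is to find a point of $M$ that lies well inside all of them. We first control the effect of curvature, then prove a numerical inequality, and finally combine the two.

**Lemma 1.** *Let $x,y\in M$ with $\|x-y\|\le\theta f(x)$, where $0<\theta<1$. Then, taking normal components at $y$,*
$$\langle z-y,(x-y)^\perp\rangle\le\frac{\theta^2}{4}\|z-y\|^2\qquad\text{for all }z\in M.$$

*Proof.* We may assume that $\nu=(x-y)^\perp\neq0$. Since $\langle x-y,\nu\rangle=\|\nu\|^2$, the number $t$ in (2) is finite, and $2t\|\nu\|^2\le\|x-y\|^2$. The point $y+t\nu$ lies on the medial axis, so
$$f(x)^2\le\|x-y-t\nu\|^2=\|x-y\|^2+t(t-2)\|\nu\|^2.$$
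This forces $t>2$. Therefore the right side is at most $\frac t2\|x-y\|^2\le\frac t2\theta^2f(x)^2$. Hence $t\ge2/\theta^2$, and (2) gives the claim. □

The next lemma is a local feature size version of a known property of sets of positive reach, see [14, Theorem 9].

**Lemma 2.** *Let $\sigma\subset M$ be finite and nonempty, and let $0<b_x<f(x)$ for $x\in\sigma$. Then $U=M\cap\bigcap_{x\in\sigma}B(x,b_x)$ is empty or contractible.*

*Proof.* Fix $z\in U$ and let $y$ move on $M$ along the vector field $V(y)=(z-y)^\top$. Suppose that $y\in U\setminus\{z\}$ and $\|x-y\|=b_x$. Then $\|x-z\|\le\|x-y\|$, so $\langle x-y,z-y\rangle\ge\frac12\|z-y\|^2$. By Lemma 1,
$$\frac{d}{dt}\frac{\|x-y\|^2}{2}=-\langle x-y,z-y\rangle+\langle(x-y)^\perp,z-y\rangle\le-\frac14\|z-y\|^2<0.$$
Thus the flow does not leave $U$.

If $V(y)=0$ for some $y\in U\setminus\{z\}$, then $z-y$ is normal at $y$. By (2), the segment from $y$ to $z$ then meets the medial axis. This is impossible, because the segment lies in $B(x,b_x)$.

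Since $\frac{d}{dt}\|y-z\|^2=-2\|V(y)\|^2$ and $U$ is compact, the flow converges to $z$ uniformly on $U$. Reparametrizing time gives a contraction. □

Consider radii $1\le R_0\le\dots\le R_m$ and weights $\lambda_i\ge0$ with sum $1$. Let $S_i=\lambda_i+\dots+\lambda_m$ and $S_{m+1}=0$, and define
$$Q(u)=u^2+\sum_{i=0}^m\lambda_i\,(S_iR_i^2-2uR_i).$$
Both constants in (1) come from this polynomial.

**Lemma 3.** *Let $\Lambda\ge1$ and $m\ge1$.*

(i) *If $R_m\le\Lambda$, then $Q(u)>0$ for $0\le u<1/\kappa(\Lambda)$.*

(ii) *For arbitrary radii, $Q(u)>0$ for $0\le u<1/\kappa_m$.*

(iii) *Both bounds are sharp. If $u$ is slightly larger than $1/\kappa(\Lambda)$, then $Q(u)<0$ for some choice of $m$, weights, and radii with $R_0=1$ and $R_m\le\Lambda$. If $m$ is given and $u$ is slightly larger than $1/\kappa_m$, then $Q(u)<0$ for some weights and radii with $R_0=1$.*

*Proof.* We use the identity $2\lambda_iS_i=S_i^2-S_{i+1}^2+\lambda_i^2$.

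(i) Let $S(t)$ be the total weight of the radii that exceed $t$. Then
$$\int_0^\Lambda S\,dt=\sum_i\lambda_iR_i,\qquad
\int_0^\Lambda tS^2\,dt=\frac12\sum_i(S_i^2-S_{i+1}^2)R_i^2\le\sum_i\lambda_iS_iR_i^2.$$
We have $S=1$ on $[0,1)$, and $tS^2-2uS\ge-u^2/t$ on $[1,\Lambda]$. Hence
$$Q(u)\ge\tfrac12-2u+(1-\ln\Lambda)u^2.\tag{4}$$
The smallest positive root of the right side is $1/\kappa(\Lambda)$, and this root is simple.

(ii) Discard all indices of weight zero. Let $j\ge1$ be the number of indices with $S_i>u$, and put $t=S_j$. Then $0\le t\le u$, and $t=0$ if $j=m+1$.

For $i<j$, the function $R\mapsto S_iR^2-2uR$ increases on $[1,\infty)$, so the $i$th term of the sum is at least $\lambda_i(S_i-2u)$. For $i\ge j$, the $i$th term is at least $-u^2\lambda_i/S_i\ge-u^2$. Since $\sum_{i<j}\lambda_i^2\ge(1-t)^2/j$, we obtain
$$Q(u)\ge\frac{1-t^2}{2}+\frac{(1-t)^2}{2j}-2u(1-t)-(m-j)u^2.$$
The right side is concave in $t$. At $t=0$ it equals
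$$q_j(u):=\frac{j+1}{2j}-2u-(m-j)u^2.$$
At $t=u$ it equals
$$\frac12+\frac12\Big(\frac{(1-u)^2}{j}+u^2\Big)-2u-(m-j-1)u^2,$$
which is at least $q_{j+1}(u)$ by the Cauchy–Schwarz inequality. Thus $Q(u)\ge\min_{1\le j\le m+1}q_j(u)$. The smallest positive root of $q_j$ is simple, and its reciprocal is the $j$th expression in (1).

(iii) For the first claim, let $R(S)=\min\{\Lambda,\max\{1,u/S\}\}$, and take $\lambda_i=1/(m+1)$ and $R_i=R(S_i)$. As $m\to\infty$,
$$Q(u)\to u^2+\int_0^1\big(S\,R(S)^2-2uR(S)\big)\,dS.$$
The intervals $[0,u/\Lambda]$, $[u/\Lambda,u]$ and $[u,1]$ contribute $-\frac32u^2$, $-u^2\ln\Lambda$ and $\frac12-2u+\frac32u^2$, respectively. So the limit is the right side of (4), which is negative.

For the second claim, let $j$ attain the maximum in (1). For $j\le i\le m$ take $S_i=\eta^{i-j+1}$ and $R_i=u/S_i$, with $\eta>0$ small. Give the first $j$ indices radius $1$ and equal shares of the remaining weight. As $\eta\to0$, we have $Q(u)\to q_j(u)<0$. □

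We can now prove the analogue of Jung's theorem.

**Theorem 1.** *Let $\sigma\subset M$ be a finite clique whose radii satisfy $a\le R_x\le\Lambda a$ and $R_x\le\theta f(x)$, where $a>0$ and $\theta<1$. Let $\kappa=\kappa(\Lambda)$, or let $\kappa=\kappa_m$ for an integer $m\ge1$ with $m\ge\min\{k,|\sigma|-1\}$. Then there is a point $y\in M$ with*
$$\|x-y\|\le R_x-\Big(1-\frac{\theta^2}{2}\Big)\frac a\kappa\qquad\text{for all }x\in\sigma.$$

*Proof.* Scale so that $a=1$, and put $\gamma=1-\theta^2/2$. Choose $y\in M$ to maximize $s=\min_{x\in\sigma}(R_x-\|x-y\|)$. The vertex of smallest radius shows that $s\ge0$. Suppose that $s=\gamma u$ with $u<1/\kappa$. Then $0\le s\le u<1/2$.

Call $x\in\sigma$ *active* if $\|x-y\|=R_x-s$. The origin lies in the convex hull of the vectors $(x-y)^\top$ with $x$ active. Otherwise some tangent direction would decrease all active distances, and $s$ would not be maximal. By Carathéodory's theorem in the tangent space, there are at most $\min\{k+1,|\sigma|\}$ active points $x_0,x_1,\dots$ and weights $\lambda_i$ such that
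$$\sum_i\lambda_iv_i^\top=0,\qquad\text{where }v_i=x_i-y.$$
Number the points so that their radii $R_i$ are nondecreasing.

Let $i<j$. Since $\|x_i-x_j\|\le R_j$, we have
$$2\langle v_i,v_j\rangle\ge(R_i-s)^2-2sR_j+s^2.$$
Lemma 1, applied with $x=x_j$ and $z=x_i$, bounds the normal part in terms of the smaller radius:
$$2\langle v_i^\perp,v_j^\perp\rangle\le\tfrac12\theta^2(R_i-s)^2.$$
Subtracting, and using $s=\gamma u$, gives
$$2\langle v_i^\top,v_j^\top\rangle\ge\gamma\big[(R_i-s)^2+su-2uR_j\big]\ge\gamma\big[R_i^2-2u(R_i+R_j)+2u^2\big].$$
The last step holds because the two brackets differ by $(u-s)(2R_i-s-2u)\ge0$. Lemma 1 also gives
$$\|v_i^\top\|^2\ge(1-\theta^2/4)(R_i-s)^2\ge\gamma(R_i-u)^2.$$
Summing these bounds with the weights $\lambda_i\lambda_j$ and $\lambda_i^2$, we find
$$0=\Big\|\sum_i\lambda_iv_i^\top\Big\|^2\ge\gamma\,Q(u).$$
After padding with zero weights if necessary, this contradicts Lemma 3. □

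In flat space there are no normal components, and the proof gives the following statement. Take finitely many balls in $\mathbb R^k$ with radii in $[1,\Lambda]$ such that, of any two, one contains the center of the other. Then their intersection contains a ball of radius $1/\min\{\kappa(\Lambda),\kappa_k\}$. Lemma 6 below shows that neither constant can be improved.

## 4. Homotopy Type

We now construct a homotopy inverse $g$ of $w$. Let $P$ be an $\varepsilon$-sample with arbitrary radii satisfying
$$\alpha f(p)\le R_p\le\theta f(p),\qquad 0<\alpha\le\theta<1.\tag{5}$$
Put $\Lambda=\theta/(\alpha(1-\theta))$, and assume that
$$(1-\theta)^2\alpha>\kappa\varepsilon.\tag{6}$$
We treat two cases together. In the first, $\kappa=\min\{\kappa(\Lambda),\kappa_k\}$ and $K'=K$. In the second, $\kappa=\kappa_\ell$ for some $\ell\ge1$, and $K'$ is the $\ell$-skeleton of $K$.

Since (6) is strict, we may increase $\varepsilon$ slightly so that, for every $y\in M$, the set
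$$P(y)=\{q\in P:\|y-q\|<\varepsilon f(y)\}$$
is nonempty. Let $g(y)$ have barycentric coordinates proportional to $\max\{0,\varepsilon f(y)-\|y-q\|\}$.

**Lemma 4.** *This defines a continuous map $g\colon M\to K$, and $w\circ g$ is homotopic to the identity.*

*Proof.* As $\kappa\ge2$, condition (6) gives $\varepsilon<\theta$ and $2\varepsilon<(1-\varepsilon)\alpha$. For $q,q'\in P(y)$ we therefore have
$$\|q-q'\|<2\varepsilon f(y)\le\frac{2\varepsilon}{1-\varepsilon}f(q)\le R_q.$$
So $P(y)$ is a clique. The point $\sum_qg(y)_q\,q$ lies in $B(y,\varepsilon f(y))$, which misses the medial axis. Applying $\pi$ to the segment from this point to $y$ gives the homotopy. □

The other direction uses Theorem 1 and the carrier argument familiar from proofs of the nerve theorem [5].

**Lemma 5.** *There is a continuous map $\varphi\colon K'\to M$ such that $g\circ\varphi$ is homotopic to the inclusion $K'\to K$.*

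*Proof.* For $p\in P$ let
$$U_p=M\cap B\big(p,\;R_p-\varepsilon(1+\theta)f(p)\big).$$
The radius is positive by (6). Every $y\in U_p$ has $f(y)\le(1+\theta)f(p)$. Hence
$$y\in U_p\ \text{ and }\ q\in P(y)\quad\Longrightarrow\quad\|p-q\|\le R_p.\tag{7}$$

We claim that $U_\sigma=\bigcap_{p\in\sigma}U_p$ is contractible for every simplex $\sigma$ of $K'$. Let $F$ be the maximum of $f$ on $\sigma$. The diameter of $\sigma$ is at most $\theta F$, so $f\ge(1-\theta)F$ on $\sigma$. Thus the radii lie between $a=\alpha(1-\theta)F$ and $\Lambda a=\theta F$. By (6),
$$\Big(1-\frac{\theta^2}{2}\Big)\frac a\kappa\ge(1+\theta)\frac{(1-\theta)^2\alpha}{\kappa}F>\varepsilon(1+\theta)F.$$
So $U_\sigma$ is nonempty by Theorem 1, and it is contractible by Lemma 2.

The polyhedra $A_p=\{\xi\in K':\xi_p\ge\frac12\max_q\xi_q\}$ cover $K'$. Subdivide $K'$ so that all of them are subcomplexes. For a simplex $\tau$ of the subdivision, the set $\sigma(\tau)=\{p:\tau\subset A_p\}$ is a nonempty simplex of $K'$. If $\tau'$ is a face of $\tau$, then $U_{\sigma(\tau')}\subset U_{\sigma(\tau)}$. Since these sets are contractible, induction over the skeleta gives a map $\varphi$ with $\varphi(\tau)\subset U_{\sigma(\tau)}$ for every $\tau$. In particular, $\varphi(A_p)\subset U_p$.

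Let $\psi(\xi)$ have coordinates proportional to $\max\{0,\xi_p-\frac12\max_q\xi_q\}$. Then $\psi$ is linearly homotopic to the inclusion. If $p$ is in the support of $\psi(\xi)$, then $\varphi(\xi)\in U_p$. By (7), $p$ is then equal or adjacent to every point of the support of $g(\varphi(\xi))$. The union of the two supports is therefore a clique, and the linear homotopy from $\psi$ to $g\circ\varphi$ stays in $K$. □

**Theorem 2.** *Let $P$ be an $\varepsilon$-sample of $M$ with radii satisfying (5), and let $\Lambda=\theta/(\alpha(1-\theta))$.*

(i) *If $(1-\theta)^2\alpha>\varepsilon\min\{\kappa(\Lambda),\kappa_k\}$, then $w\colon K\to M$ is a homotopy equivalence.*

(ii) *If $\ell\ge1$ and $(1-\theta)^2\alpha>\varepsilon\kappa_\ell$, then $w$ induces isomorphisms of the homology and homotopy groups in all degrees up to $\ell$.*

*Proof.* In case (i), Lemmas 4 and 5 show that $g$ has both a left and a right homotopy inverse. So $g$ is a homotopy equivalence with inverse $w$.

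In case (ii), Lemma 4 shows that $g$ is injective on components, homology groups and homotopy groups. The inclusion of the $\ell$-skeleton is surjective on all of these in degrees up to $\ell$. By Lemma 5, so is $g$. Hence $g$ and $w$ induce mutually inverse isomorphisms in these degrees. □

By (3), the radii $c\,r(p)$ satisfy (5) with $\alpha=c\rho\varepsilon$ and $\theta=2c\varepsilon/(1-\varepsilon)$. This gives our result for the adaptive neighborhood graph.

**Theorem 3.** *Let $P$ be an $(\varepsilon,\rho\varepsilon)$-sample of $M$, let $c>1$, and suppose that $0<\theta:=2c\varepsilon/(1-\varepsilon)<1$. If*
$$(1-\theta)^2c\rho>\min\Big\{\kappa\Big(\frac{2}{\rho(1-\varepsilon)(1-\theta)}\Big),\ \kappa_k\Big\},\tag{8}$$
*then $w\colon K_c(P)\to M$ is a homotopy equivalence. If $(1-\theta)^2c\rho>\kappa_\ell$, then $w$ induces isomorphisms of the homology and homotopy groups up to degree $\ell$.*

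For instance, if $\rho=1/2$ and $\varepsilon\le1/300$, then $c=10$ works in every dimension and $c=6$ works for surfaces. More generally, fix $c_0>\kappa(2/\rho)/\rho$ and $0<\theta_0<1$. For small $\varepsilon$, condition (8) holds on the whole range $c_0\le c\le\theta_0/(2\varepsilon)$. Indeed, on this range $1-\theta$ is bounded away from zero and the right side of (8) is bounded. This settles all $c$ above some constant, and for the remaining $c$ we have $\theta\to0$ uniformly.

The model is also small. For fixed $c$ and $\rho$ and small $\varepsilon$, the ball $B(p,c\,r(p))$ contains $2^{O(k)}$ sample points [12, Lemma 9]. Every clique lies in such a ball. So the $(k+1)$-skeleton, which suffices to compute the homology of $M$, has $2^{O(k^2)}|P|$ simplices.

## 5. Lower Bounds

To show that the constants are optimal, we first build a clique whose balls have a thin intersection. We then place it in a tight sample that has no other point in this intersection.

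**Lemma 6.** *Let weights and radii be given with $0<u<1$ and $Q(u)<0$. There are points $x_0^\pm,\dots,x_m^\pm\in\mathbb R^{2m+1}$ such that, for all choices of signs,*
$$\|x_i^\pm-x_j^\pm\|=R_j\quad(i<j),\qquad\|x_j^+-x_j^-\|=\sqrt2\,R_j.$$
*In any Euclidean space containing the points $x_j^+$, the set $\bigcap_jB(x_j^+,R_j)$ contains no ball of radius $u$.*

*Proof.* With an orthonormal basis $e_0,\dots,e_{2m}$, take
$$x_j^\pm=\pm\frac{R_j}{\sqrt2}\,e_j+\sum_{l=1}^j\sqrt{\frac{R_l^2-R_{l-1}^2}{2}}\;e_{m+l}.$$
These points have the stated distances. If the intersection contains $B(z,u)$, then
$$\sum_j\lambda_j(1-S_j)R_j^2=\sum_{i<j}\lambda_i\lambda_j\|x_i^+-x_j^+\|^2\le\sum_j\lambda_j\|x_j^+-z\|^2\le\sum_j\lambda_j(R_j-u)^2.$$
This says that $Q(u)\ge0$, a contradiction. □

Let $M_k\subset\mathbb R^k\times\mathbb R$ be the smooth boundary of a convex body whose part over $B(0,10)$ is $B(0,10)\times[-1,1]$. Then $M_k$ is a topological $k$-sphere, and $f=1$ on the flat disk $D=B(0,1)\times\{1\}$. We measure lengths in $D$ in units of $\delta=\rho\varepsilon$. In these units $D$ is a ball in $\mathbb R^k$ whose radius tends to infinity as $\varepsilon\to0$. The sampling condition on $D$ asks for separation at least $1$ and covering radius at most $h=1/\rho$.

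**Lemma 7.** *Let $h\ge13$ and $c\ge7$. Let $X\subset\mathbb R^k$ be a finite set with numbers $r_x\in[1,2h-6]$ such that $\|x-x'\|\ge c\max\{r_x,r_{x'}\}$ for $x\ne x'$. Let $Z$ be a compact convex set, possibly empty, that contains no ball of radius greater than $h-9$. Suppose that no point of $X$ is interior to $Z$, and that $\operatorname{dist}(x,Z)>r_x+5$ whenever $r_x>2$.*

*Then for all small $\varepsilon$ there is an $(\varepsilon,\rho\varepsilon)$-sample $P\supset X$ of $M_k$ with the following properties.*

(i) *We have $r(x)=r_x$ for $x\in X$. Every other point $p\in P\cap D$ has $r(p)=1$ and lies outside $Z$. No point outside $D$ is adjacent in $G_c(P)$ to a point of $X$.*

(ii) *If all $r_x\le h-6$, then $P\setminus Y$ is an $(\varepsilon,\rho\varepsilon)$-sample for every $Y\subset X$, and its points have the same nearest neighbor distances as in $P$.*

*Proof.* For each $x\in X$, choose a ray from $x$ that meets $Z$ at most in $x$. Place two *companions* on it, at distances $r_x$ and $r_x+1$ from $x$. Let $W$ be the open $2$-neighborhood of $Z\cup\bigcup_xB(x,r_x+1)$. For small $\varepsilon$ it lies in the concentric disk of half the radius of $D$.

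Choose a maximal $3$-separated subset of $D\setminus W$, and give each of its points a partner in $D$ at distance $1$. Together with $X$ and the companions, these points form a $1$-separated set. The nearest neighbor distances are as in (i), and only points of $X$ can lie in $Z$.

We check that every $y\in D$ is within distance $h$ of this set.

- If $y\notin W$, the distance is at most $3$.
- If $\|y-x\|<r_x+3$ for some $x$ with $r_x\le2$, then $y$ is within $2r_x+3\le7$ of a companion.
- Suppose that $t=\|y-x\|<r_x+3$ for some $x$ with $r_x>2$. By the hypotheses, the sphere of radius $r_x+3$ about $x$ misses $W$. So the distance is at most $\min\{t,r_x+6-t\}\le h$. Without using $x$, it is at most $r_x+6$.
- Suppose that $\operatorname{dist}(y,Z)<2$. By convexity, the $2$-neighborhood of $Z$ contains no ball of radius greater than $h-7$. So $y$ is within $h-7$ of a point at distance exactly $2$ from $Z$. That point falls under one of the first two cases.

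Now add points $y\in M_k$ one at a time, as long as there is one whose distance from the current set exceeds $\varepsilon f(y)$. The new points lie outside $D$, and the process stops by compactness. A new point $y$ and an earlier point $p$ satisfy $\|y-p\|>\varepsilon f(y)$, and hence $\|y-p\|>\varepsilon f(p)/(1+\varepsilon)$. So the result is an $(\varepsilon,\rho\varepsilon)$-sample, and the nearest neighbor distances in $D$ are unchanged.

By (3), all edges of $G_c(P)$ have length $O(\varepsilon)$ in the original units, which completes (i). For (ii), note that points of $X$ were needed for covering only in the third case, and that every sample point has a nearest neighbor outside $X$. □

Fix $\rho$. Say that $c$ *suffices* for a conclusion if there is an $\varepsilon_0>0$ such that the conclusion holds for all $(\varepsilon,\rho\varepsilon)$-samples with $\varepsilon<\varepsilon_0$. The *threshold* of the conclusion is the supremum of the values $c$ that do not suffice. We consider three thresholds:

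- $C(\rho)$, for $K_c(P)\simeq M$ over all manifolds $M$;
- $C_k(\rho)$, for $K_c(P)\simeq M$ over all manifolds of dimension $k$;
- $C'_k(\rho)$, for $H_k(K_c(P))\cong H_k(M)$ over all manifolds.

**Theorem 4.**

(i) *For $\rho\le1/13$,*
$$\Big(\frac1\rho-9\Big)\,\kappa\Big(\frac2\rho-6\Big)\le C(\rho)\le\frac1\rho\,\kappa\Big(\frac2\rho\Big).$$

(ii) *For every $k\ge1$, both $\rho\,C_k(\rho)$ and $\rho\,C'_k(\rho)$ are at most $\kappa_k$, and both tend to $\kappa_k$ as $\rho\to0$.*

*Proof.* The upper bounds follow from Theorem 3 by letting $\varepsilon\to0$.

For the lower bounds, take an example from Lemma 3(iii) with $m\ge1$, $R_0=1$, $u<4/7$ and $Q(u)<0$. Suppose that $h\ge13$ and $R_m\le2h-6$, and put $c=(h-9)/u>7$. Scale the points of Lemma 6 by the factor $c$, keeping their names. Assign the number $R_j$ to $x_j^\pm$, and let
$$\sigma=\{x_0^+,\dots,x_m^+\},\qquad Z=\bigcap_jB(x_j^+,cR_j).$$
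The set $Z$ contains no ball of radius $cu=h-9$. The point $x_0^+$ lies on the boundary of $B(x_1^+,cR_1)$, and none of the other points is interior to $B(x_0^+,c)$. If $R_j>2$, then $\operatorname{dist}(x_j^\pm,Z)\ge c(R_j-1)>R_j+5$. So Lemma 7 applies, and we use it in two ways.

First let $X$ consist of all $2m+2$ points, placed in $M_{2m+1}$. Two of them are adjacent unless they form a pair $x_j^+,x_j^-$. They therefore span the boundary of a cross-polytope, which is an $m$-cycle having $\sigma$ as a facet. A point of $P\setminus X$ adjacent to all of $\sigma$ would lie in $D$ and have nearest neighbor distance $1$. It would then lie in $Z$, which is excluded. Hence $\sigma$ is a maximal clique, and the cycle is not a boundary. Thus
$$H_m(K_c(P))\ne0=H_m(M_{2m+1}).$$
Taking $\Lambda=2h-6$ and letting $u\to1/\kappa(\Lambda)$ proves (i). Taking $m=k$, and letting first $h\to\infty$ and then $u\to1/\kappa_k$, proves the claim about $C'_k$.

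Next let $m=k$ and $R_k\le h-6$. The set $\sigma$ fits in $\mathbb R^k$, so we can apply Lemma 7 to $X=\sigma$ in $M_k$. Again $\sigma$ is a maximal clique. By Lemma 7(ii), for each $Y\subset\sigma$ the set $P\setminus Y$ is an admissible sample, and $K_c(P\setminus Y)$ is an induced subcomplex of $K_c(P)$. Inclusion–exclusion for the Euler characteristic gives
$$\sum_{Y\subset\sigma}(-1)^{|Y|}\chi\big(K_c(P\setminus Y)\big)=\sum_{\tau\in K_c(P),\ \tau\supset\sigma}(-1)^{\dim\tau}=(-1)^{\dim\sigma}.\tag{9}$$
If all these Euler characteristics were equal, the left side would vanish. So one of the complexes is not homotopy equivalent to $M_k$. The same limits as before prove the claim about $C_k$. □

The same construction shows why the graph has to use the larger of the two radii.

**Theorem 5.** *Let $\Phi$ be a symmetric function with $\Phi(a,a)=a$ and $\Phi(a,b)\le(a+b)/2$. Join $p$ and $q$ whenever $\|p-q\|\le c\,\Phi(r(p),r(q))$. If $k\ge2$, $\rho\le1/13$ and $c\ge7$, then for all small $\varepsilon$ there is an $(\varepsilon,\rho\varepsilon)$-sample of $M_k$ for which the clique complex of this graph is not homotopy equivalent to $M_k$.*

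*Proof.* Apply Lemma 7 with $Z=\emptyset$ to an equilateral triangle $X$ of side $7c$, with $r_x=7$ at each vertex. The new graph is a subgraph of $G_c(P)$, and $X$ is a clique in it. A further point adjacent to all of $X$ would be within $c(7+1)/2=4c$ of all three vertices. But the smallest ball containing them has radius $7c/\sqrt3>4c$. So $X$ is a maximal clique, and the argument of (9) applies. □

## 6. Conclusion

The cliques of the adaptive neighborhood graph recover the homotopy type of a tightly sampled manifold, with constants that do not depend on any dimension. Components and the fundamental group are correct from $c\approx2/\rho$ on. Homology in degree $k$ requires $c\approx\kappa_k/\rho$, and this growth is capped at $\kappa(2/\rho)/\rho$ because tightness limits the range of radii within a clique.

Our upper and lower bounds meet as $\rho\to0$. They do not determine the exact threshold for a fixed value such as $\rho=1/2$. We have also assumed that the sample lies exactly on $M$, and we obtain a homotopy equivalence rather than a homeomorphism. We do not know whether, above the same threshold, $K_c(P)$ collapses onto a triangulation of $M$.
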